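# Minimax Multiple Change Point Detection for Regenerating Markov Chains via Tail-Weighted Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Lei and Mehrotra (2026) segment a piecewise Markov sequence by penalising a clustering variance. Their theorem locates $K$ changes to within roughly $K^3$ observations, and they leave open the analysis of a weighted criterion that sees changes in the tails. We give such a criterion and determine the optimal rates. Let $T$ be the scale of the regeneration times and $\Delta$ a tail-weighted distance between adjacent stationary laws. A spacing of order $T\log(n/T)/\Delta^2$ suffices to count the changes, and all of them are then located to within order $T\log(K+1)/\Delta^2$. Both rates are minimax up to absolute constants. When the likelihood ratio has a bounded number of monotone pieces, $\Delta$ is equivalent to a logarithmically discounted Hellinger distance, and we prove lower bounds in this distance for each individual pair of nearby laws. Rearranging a tail of mass $\varepsilon$ gives $\Delta^2\asymp\varepsilon/\log(1/\varepsilon)$, against $\varepsilon^3$ for the unweighted criterion. The procedure runs in time $O(n\log^2 n)$.

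## 1 INTRODUCTION

A change in a dependent data stream may affect only its rare values. Two effects then compete. Rare events have small variance, which helps detection. But a Markov chain can produce them in long bursts, and a burst may be no more informative than one observation. This paper quantifies the balance for regenerating chains.

Let $\hat F,\hat G$ be the empirical laws of two blocks of $\ell$ observations, and let $\hat H=(\hat F+\hat G)/2$. Merging the blocks increases the clustering variance of the indicator of a set $A$ by

$$2\ell\hat H(A)(1-\hat H(A))-\ell\hat F(A)(1-\hat F(A))-\ell\hat G(A)(1-\hat G(A))=\tfrac{\ell}{2}\big(\hat F(A)-\hat G(A)\big)^2 .$$

Banerjee, Lei and Mehrotra (2026), henceforth BLM, average this quantity over half-lines. Their measure of a change from $F$ to $G$ is therefore a Cramér–von Mises integral $\eta$ of $(F-G)^2$. We instead add the quantity over intervals of mass about $2^{-j}$, with weight $2^j/j$. The factor $2^j$ accounts for the small variance, and the factor $1/j$ for the bursts.

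The table gives the order of the resulting signal $\Delta^2$ when $F$ is uniform on $[0,1]$. Here KS is the Kolmogorov–Smirnov distance.

| $G$ | $\eta$ | $\mathrm{KS}^2$ | $\Delta^2$ | Hellinger$^2$ |
|---|---|---|---|---|
| $(1-\varepsilon)u+\varepsilon u^2$ | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^2$ |
| $(1-\varepsilon)u+\varepsilon\sqrt u$ | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^2\log\log\frac1\varepsilon$ | $\varepsilon^2\log\frac1\varepsilon$ |
| mass of $(\varepsilon,2\varepsilon]$ shifted to $(0,\varepsilon]$ | $\varepsilon^3$ | $\varepsilon^2$ | $\varepsilon/\log\frac1\varepsilon$ | $\varepsilon$ |

The contributions are as follows.

- **A weighted Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.** Theorem 1 controls the weighted sum over all scales at once, with one logarithmic factor.
- **Finite-sample detection and localisation.** Theorem 2 replaces $\eta$ by the larger signal $\Delta^2$. It replaces BLM's condition $\delta\gtrsim K^3(\log K)^2(\log\delta)^2$ on the localisation radius $\delta$ by one that is logarithmic in $K$. No bound on $K$ is needed.
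- **Matching lower bounds.** Theorem 3 shows that the dependence on $n$, $K$, $T$ and $\Delta$ is optimal. It also shows that the gap between the last two columns of the table is unavoidable, even with known kernels.

Section 2 reviews earlier work and §3 defines the estimator. The results are in §4, the running time is in §5, and §6 concludes. The proofs are in the appendix.

## 2 BACKGROUND AND RELATED RESEARCH

For changes of size $d$ in a mean with independent sub-Gaussian noise, the optimal spacing $\beta$ satisfies $\beta d^2\asymp\log(n/\beta)$, and the optimal radius is $\log(K+1)/d^2$ (Verzelen et al., 2023). Cho and Kirch (2022) attain this radius with a method that also allows dependence.

For changes in distribution with independent data, Zou et al. (2014) use a tail-weighted nonparametric likelihood, and Padilla et al. (2021) obtain nearly minimax rates in the KS distance. Under dependence, Madrid Padilla et al. (2023) treat smooth densities, Kutta et al. (2025) treat means in a Banach space, and Jia and Diaz-Rodriguez (2026) treat kernel embeddings of $m$-dependent data. Guarantees in the KS, Cramér–von Mises or bounded-kernel distances assign a squared size $O(\varepsilon^2)$ to every change that moves mass $\varepsilon$.

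Concentration for regenerating chains is studied by Adamczak (2008), Dedecker and Gouëzel (2015), Jerison (2026), and Banerjee and Alquier (2026). BLM propose an Anderson–Darling weight but do not analyse it, for lack of a Bennett inequality. This leads to the question answered here.

**Question.** Which weighting is optimal for regenerating chains, and which rates does it give?

**Remark 1.** Several ingredients are borrowed. The logarithmic weight is dual to the one in the variance bound of Doukhan, Massart and Rio (1994). Rare long excursions also drive the counterexamples of Häggström (2005) and Adamczak (2008). Keeping the narrowest significant windows, searching a deterministic grid and refitting locally follow Baranowski et al. (2019), Kovács et al. (2023) and Verzelen et al. (2023). The random offset in §3 comes from shift-coupling (Aldous and Thorisson, 1993).

## 3 PROBLEM STATEMENT

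Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Numbered constants are absolute and fixed. We write $v_j=2^{-j}/j$, so that $v_j/4\le v_{j+1}\le v_j/2$.

**Data generating process.** We observe $X_1,\dots,X_n\in[0,1]$. There are unknown times $0=\tau_0<\dots<\tau_{K+1}=n$ such that on $(\tau_k,\tau_{k+1}]$ the data follow a regenerating chain with stationary law $F_k$. The laws may have atoms, and everything may depend on $n$. Put
$$\beta_k=\min(\tau_k-\tau_{k-1},\,\tau_{k+1}-\tau_k).$$

**Size of a change.** A *fan* is a sequence $A=(A_j)_{j\ge1}$ of closed intervals, possibly empty, whose nonempty members share an endpoint. It is *admissible* for a law $H$ if $H(A_j)\le2^{1-j}$ for all $j$. For a signed measure $\nu$, and laws $F,G$, set

$$\|\nu\|_{A,J}^2=\sum_{j\le J}\frac{2^j}{j}\nu(A_j)^2,\qquad \Delta(F,G)=\sup\Big\{\|F-G\|_{A,\infty}: A\text{ admissible for }\tfrac{F+G}2\Big\}.$$

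Write $\Delta_k=\Delta(F_{k-1},F_k)$. An admissible fan has $|F(A_j)-G(A_j)|\le 4\cdot2^{-j}$. Hence

$$\|F-G\|_{A,\infty}^2\le\|F-G\|_{A,J}^2+16v_J,\qquad \Delta(F,G)^2\le10. \tag{3.1}$$

**The estimator.** The only tuning parameter is a threshold $\zeta$.

*Stage 1: counting.* For each power of two $\ell$, consider the windows $(i\ell,(i+3)\ell]\subset(0,n]$ with integer $i$. Flag a window if the empirical laws $\hat F,\hat G$ of its first and last thirds satisfy $\ell\,\Delta(\hat F,\hat G)^2>\zeta$.

Visit the flagged windows in order of increasing length, keeping each one that is disjoint from those already kept. Let $\hat K$ be the number kept. Let $\tilde\tau_1<\dots<\tilde\tau_{\hat K}$ be their first time points, and put $\tilde\tau_0=0$, $\tilde\tau_{\hat K+1}=n$.

*Stage 2: locating.* For each $k$, let $m$ be the largest power of two not exceeding $\frac18\min(\tilde\tau_k-\tilde\tau_{k-1},\tilde\tau_{k+1}-\tilde\tau_k)$. Let $b$ be a multiple of $m$ nearest to $\tilde\tau_k$. Draw $V$ uniformly from $\{0,\dots,m-1\}$, and let $\hat F,\hat G$ be the empirical laws on the training windows
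$$(b-2m,\,b-m]\quad\text{and}\quad(b+2m+V,\,b+3m+V].$$

By a fixed measurable rule, choose a fan $A$ attaining $\hat\Delta=\Delta(\hat F,\hat G)$. Let $\hat J$ be the least integer with $v_{\hat J}\le\hat\Delta^2/32$. With $\hat H=(\hat F+\hat G)/2$, define the score

$$\hat f=\frac1{\|\hat F-\hat G\|_{A,\hat J}}\sum_{j\le\hat J}\frac{2^j}{j}(\hat F-\hat G)(A_j)\,\big(\mathbf 1_{A_j}-\hat H(A_j)\big). \tag{3.2}$$

Let $\hat\tau_k$ maximise $\sum_{b-m<i\le t}\hat f(X_i)$ over $t\in[b-m,b+m]$. If no $m\ge1$ exists, or if $\hat\Delta=0$, put $\hat\tau_k=\tilde\tau_k$.

## 4 THEORETICAL RESULTS

### 4.1 A Weighted DKW Inequality for Regenerating Markov Chains

**Assumption 1.** For each $k$, the segment starting after $\tau_k$ extends to an infinite sequence with random times $\tau_k\le r_0<r_1<\cdots$. The cycles $(X_t)_{r_{i-1}<t\le r_i}$, $i\ge1$, are i.i.d. and independent of $(r_0,X_1,\dots,X_{r_0})$. With $\rho=r_1-r_0$ and $\mu=\mathbb E\rho$,

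$$\mathbb E\,e^{(r_0-\tau_k)/T}\le2,\qquad \mathbb E[\rho\,e^{\rho/T}]\le2\mu .$$

The stationary law is $F_k(B)=\mu^{-1}\mathbb E\sum_{r_0<t\le r_1}\mathbf 1_B(X_t)$. Since $\rho\ge1$, we have $T>1$.

Assumption 1 is a quantitative form of BLM's regeneration condition, with $r_i$ the visits to the atom of the split chain. Suppose the first and subsequent regeneration times have exponential moments of order $\lambda$, bounded uniformly over the segments. Then it holds with $T$ depending only on $\lambda$ and that bound. The segments need not be stationary, aperiodic or mutually independent.

**Theorem 1.** *Under Assumption 1, let $\hat F$ be the empirical law of $\ell$ consecutive observations in a segment with stationary law $F$. Let $y\ge2\log(2+\ell/T)$ and $v=Ty/\ell$, and suppose $v_J\ge v$. With probability at least $1-e^{-y}$,*
$$\|\hat F-F\|_{A,J}\le C_0\sqrt v$$
*simultaneously for all fans with $F(A_j)\le8\cdot2^{-j}$ for $j\le J$.*

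We take $C_0\ge1$.

**Corollary 1.** *Let $\hat F,\hat G$ come from two windows of length $\ell$, each inside a segment, with stationary laws $F,G$. Take $y,v$ as in Theorem 1, and write $\Delta=\Delta(F,G)$, $\hat\Delta=\Delta(\hat F,\hat G)$. With probability at least $1-2e^{-y}$, both of the following hold.*

*(i) $\hat\Delta\le2\Delta+C_1\sqrt v$ and $\Delta\le2\hat\Delta+C_1\sqrt v$.*

*(ii) Let $v_J\ge C_0^2v$, and let $A$ be admissible for $(\hat F+\hat G)/2$. Then $F(A_j),G(A_j)\le8\cdot2^{-j}$ for $j\le J$, and both $\|\hat F-F\|_{A,J}$ and $\|\hat G-G\|_{A,J}$ are at most $C_0\sqrt v$.*

**On Poissonian tails.** No Bennett inequality is needed. Sub-Gaussian behaviour lasts down to the level where $v_J\asymp v$, and by (3.1) all finer levels together contribute only $O(v)$.

### 4.2 Change Point Detection

**Theorem 2.** *Let Assumption 1 hold, with $n\ge2T$, and let $\alpha\in(0,1)$. Suppose*
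$$\zeta\ge C_2T\log\frac n{T\alpha}\qquad\text{and}\qquad\beta_k\Delta_k^2\ge C_3\zeta\quad(1\le k\le K).$$
*There is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\hat K=K$, and for every $k$ and every $x\ge1$,*
$$\mathbb P\big(\mathcal E\cap\{|\hat\tau_k-\tau_k|>C_4Tx/\Delta_k^2\}\big)\le e^{-x}.$$
*In particular, with probability at least $1-2\alpha$,*
$$\hat K=K\quad\text{and}\quad|\hat\tau_k-\tau_k|\le\frac{C_4T\log(3K/\alpha)}{\Delta_k^2}\ \text{ for all }k.$$

Taking $A_1=[0,u]$ shows that $\Delta^2\ge2\,\mathrm{KS}^2\ge2\eta$, whichever probability measure is used in the integral $\eta$. Setting $\alpha=1/n$ gives the following statement in BLM's terms.

**Corollary 2.** *Let $\beta_{\min}$ be the least spacing and $\eta_{\min}$ the least Cramér–von Mises signal. Take $\zeta=2C_2T\log n$. If*
$$\beta_{\min}\,\eta_{\min}\ge C_3\zeta\qquad\text{and}\qquad\delta_n\eta_{\min}/T-C_4\log(K+1)\to\infty,$$
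*then $\mathbb P(\hat K=K,\ \max_k|\hat\tau_k-\tau_k|\le\delta_n)\to1$.*

As printed, BLM's Theorem 2 lets the spacing diverge arbitrarily slowly and lets $\delta_n$ stay bounded. By Theorem 3 below, no estimator is consistent in general in either case, so conditions of this kind cannot be omitted.

**Tightness.** For laws $F,G$, let $H=(F+G)/2$ and $g=\frac12\,d(F-G)/dH\in[-1,1]$. Let $g^*(t)=\inf\{a\ge0:H(|g|>a)\le t\}$ be the decreasing rearrangement of $|g|$, and define

$$D(F,G)^2=\int_0^1\frac{g^*(t)^2}{\log(e/t)}\,dt .$$

Without the logarithm, this would be the squared Hellinger distance up to constants.

**Proposition 1.** *For continuous $F,G$,*
$$\int\frac{(F(u)-G(u))^2}{H(u)(1-H(u))}\,dH(u)\le4\Delta^2\qquad\text{and}\qquad\Delta\le CD.$$
*If $[0,1]$ splits into $M$ intervals on each of which $g$ is monotone, then $D\le C(M)\,\Delta$, with $C(M)$ depending only on $M$.*

The first inequality shows that $\Delta^2$ also dominates the Anderson–Darling signal of the pair.

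**Theorem 3.** *Let $T\ge C$ and let $\beta\ge1$ be an integer. The following hold for every estimator, possibly randomised. Each data law below satisfies Assumption 1, and its segments are aperiodic atomic Markov chains on $[0,1]$ of length at least $\beta$.*

*(a) Let $0<\Delta_*\le1/4$, $n\ge\max(CT,2\beta)$ and $\beta\Delta_*^2\le cT\log(n/T)$. Then $\mathbb P(\hat K\ne K)\ge1/4$ for some law with $K\le2$ and all $\Delta_k\ge\Delta_*$.*

*Now let $F\ne G$ be any continuous laws with $D=D(F,G)\le c$. There are two kernels with these stationary laws for which (b) and (c) hold, even if they are known and are the only kernels used.*

*(b) If $n\ge C\beta$ and $\beta D^2\le cT\log(n/\beta)$, then $\mathbb P(\hat K\ne K)\ge1/4$ for some law.*

*(c) For integers $K\ge1$ and $\delta\ge0$ with $(K+1)(\beta+\delta+1)\le n$, some law with exactly $K$ changes has*
$$\mathbb P\Big(\max_k|\hat\tau_k-\tau_k|\le\delta\Big)\le\exp\Big(-\frac K8\,e^{-C(1+\delta/T)D^2}\Big).$$

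Part (a) shows that the spacing $T\log(n/T)/\Delta_*^2$ is minimax. Unlike for mean changes, $\log(n/T)$ cannot be replaced by $\log(n/\beta)$.

The densities $1\pm\Delta_*\operatorname{sign}(\frac12-u)$ have $D\le\Delta_*\le\Delta$. Applied to them, part (c) shows that the radius $T\log(K+1)/\Delta_*^2$ is minimax.

For bounded $M$, Proposition 1 gives more. The radius is optimal for each individual pair covered by Theorem 3, in the worst case over chains with those stationary laws. The same holds for the spacing when $\beta\le n^{1-a}$ for a fixed $a>0$. This covers all three rows of the table.

**Choice of threshold.** Only an upper bound on $T$ is needed. If $T$ is bounded but unknown, any $\zeta$ with $\zeta/\log n\to\infty$ is eventually valid. A conservative threshold increases the required spacing but not the radius.

**Remark 2.** Suppose we observe $p$ real features of a regenerating chain on any state space. Let the supremum defining $\Delta$ also run over the features. Theorem 2 then holds with $\log(np/(T\alpha))$ in the condition on $\zeta$, and with the same radius. Indeed, Corollary 1 holds for all features by a union bound, and the rest of the proof does not use the state space.

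**Sketch of proof of Theorem 2.**

1. Bound the moment generating function of a weighted sum over one cycle, and deduce a maximal inequality (Lemma 2).
2. Chain over dyadic intervals to obtain Theorem 1 and Corollary 1.
3. Deduce that Stage 1 keeps exactly one window per change.
4. Use the random offset to decouple the score from the data near the change (Lemma 1), and apply Lemma 2 to that single score.

## 5 COMPUTATION

**Proposition 2.** *The estimator can be computed in $O(n\log^2n)$ operations.*

*Proof.* To evaluate $\Delta(\hat F,\hat G)$, sort the $2\ell$ observations and form the cumulative sums of $\hat F-\hat G$. The common endpoint of a fan has $O(\ell)$ distinct positions relative to the data, and only $O(\log 2\ell)$ levels contribute. At each level, sliding-window maxima and minima give the best interval for all positions in $O(\ell)$ operations.

Each of the $O(\log n)$ values of $\ell$ therefore costs $O(n\log n)$, including the checks for disjointness. The windows of Stage 2 have total length $O(n)$, and $\hat J=O(\log n)$, so that stage costs $O(n\log n)$. ∎

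## 6 CONCLUSION

A local clustering variance with weights $2^j/j$ attains the minimax spacing and radius for regenerating chains. Relative to the Hellinger distance, dependence costs a factor $T$ for changes in the bulk, and a factor $T\log(1/\varepsilon)$ for changes confined to mass $\varepsilon$.

**Limitations and future outlook.** The constants are not optimised, and we report no experiments. We analyse a local scan with a refit, and make no claim about the global penalised minimiser with Anderson–Darling weights. Optimality for individual pairs requires a bounded number of monotone pieces. As in BLM, changes that preserve the stationary law are not detected.

## A PROOFS

### A.1 Proof of Theorem 2

We first state two lemmas, proved in §A.2 and §A.3. Both concern the infinite extension of one segment, which starts after $\tau_k$ and has stationary law $F$. They hold on any state space. For an integer $t\ge\tau_k$, let $t^+=\min\{r_i:r_i\ge t\}$.

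**Lemma 1.** *(a) $\mathbb P(t^+-t>Ty)\le9e^{-y}$ for $y\ge0$.*

*(b) Let $m\ge T$ be an integer. Let $V$ be uniform on $\{0,\dots,m-1\}$ and independent of the sequence, and put $W=(X_i)_{t+m+V<i\le t+2m+V}$. There is a probability measure $Q$ such that, for every measurable $B$,*
$$\mathbb P\big((X_1,\dots,X_t,W)\in B,\ t^+\le t+m\big)\le3\int\mathbb P\big((X_1,\dots,X_t,w)\in B\big)\,Q(dw).$$

**Lemma 2.** *Fix an integer $s\ge\tau_k$ and reals $\ell>0$ and $y,u\ge1$. Put $v=Ty/\ell$. Let*
$$f=\sum_{j\le J}a_j\sqrt{2^j/j}\,\big(\mathbf 1_{A_j}-F(A_j)\big),\qquad\sum_ja_j^2\le1,\quad F(A_j)\le8\cdot2^{-j},\quad v_J\ge v,$$
*where $J$, the coefficients $a_j$ and the measurable sets $A_j$ may depend on $X_1,\dots,X_s$. Then*
$$\mathbb P\Big(\max_{s\le t\le s+\ell}\Big|\sum_{s<i\le t}f(X_i)\Big|>Cu\sqrt{T\ell y}\Big)\le Ce^{-uy}.$$

**Step I: the event $\mathcal E$.** Put $y=\zeta/(C_1^2T)$. The error term in Corollary 1(i) is then $\sqrt{\zeta/\ell}$. For $C_2$ large, we have $\zeta\ge10T$ and
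$$y\ge\max\{2\log(2+n/T),\ \log(48n/(T\alpha))\}.$$
By (3.1), only windows with $\ell>T$ can be flagged, and there are at most $2n/T$ of these. Also $\beta_k\ge C_3\zeta/10$, so $K\le n/T$.

Call $(m,b)$ *possible for $k$* if $m$ is a power of two in $[0.06\beta_k,0.13\beta_k]$, $b$ is a multiple of $m$, and $|b-\tau_k|<m$. There are at most four such pairs. For each of them, the left training window lies in $(\tau_{k-1},\tau_k]$ and the right one in $(\tau_k,\tau_{k+1}]$. For $C_3$ large, $m\ge Ty$. We may suppose that the offsets $V$ are drawn in advance for all $(k,m,b)$.

Let $\mathcal E$ be the event that:

- the conclusions of Corollary 1 hold for every Stage 1 window with $\ell>T$ whose outer thirds each lie inside a segment;
- they hold for the training windows of every possible pair;
- $(b+m)^+\le b+2m$ for every possible pair.

By Corollary 1 and Lemma 1(a),
$$\mathbb P(\mathcal E^c)\le(4+8+36)(n/T)e^{-y}\le\alpha.$$

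**Step II: counting.** Work on $\mathcal E$. A window inside one segment has $\ell\hat\Delta^2\le\zeta$. So every flagged window contains a change point.

Let $\ell_k$ be the least power of two that is at least $10\zeta/\Delta_k^2$. For $C_3$ large, $\ell_k\le\beta_k/300$. Consider the window of length $3\ell_k$ whose middle third contains $\tau_k$. It is flagged, since
$$\hat\Delta\ge\tfrac12\big(\Delta_k-\sqrt{\zeta/\ell_k}\big)>\sqrt{\zeta/\ell_k}.$$

This window meets a kept window of length at most $3\ell_k$, possibly itself. That kept window contains a change point, and all its points are within $6\ell_k<\beta_k$ of $\tau_k$. It therefore contains $\tau_k$ and no other change point.

Kept windows are disjoint and each contains a change point, so there are no others. Hence $\hat K=K$ and $|\tilde\tau_k-\tau_k|\le\beta_k/100$. Every gap $\tau_{k+1}-\tau_k$ is thus estimated to within two per cent, and the pair $(m,b)$ used in Stage 2 is possible for $k$.

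**Step III: the score.** Write $F=F_{k-1}$ and $G=F_k$. Call a score (3.2) *good* if
$$v_{\hat J}\ge2^{-11}\Delta_k^2,\qquad F(A_j),G(A_j)\le8\cdot2^{-j}\ \ (j\le\hat J),\qquad\int\hat f\,dF\ge\frac{\Delta_k}{20},\qquad\int\hat f\,dG\le-\frac{\Delta_k}{20}.$$

We check that the score is good on $\mathcal E$. Let $v=Ty/m$. The ratio $v/\Delta_k^2$ is as small as we wish when $C_3$ is large, so Corollary 1(i) gives $\hat\Delta\ge\Delta_k/4$. Since $v_1>10/32$, we have $\hat J>1$. Minimality of $\hat J$ then gives
$$v_{\hat J}\ge\hat\Delta^2/128\ge2^{-11}\Delta_k^2\ge C_0^2v.$$
So Corollary 1(ii) applies with $J=\hat J$, and gives the bounds on the masses.

By (3.1), $\sigma:=\|\hat F-\hat G\|_{A,\hat J}\ge\hat\Delta/\sqrt2\ge\Delta_k/6$. The integrals of $\hat f$ under $\hat F$ and $\hat G$ are $\sigma/2$ and $-\sigma/2$. By Cauchy–Schwarz and Corollary 1(ii), they differ from its integrals under $F$ and $G$ by at most $C_0\sqrt v\le\Delta_k/30$. The score is therefore good.

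**Step IV: locating.** Fix a possible pair $(m,b)$. First replace the contents of the right training window by a deterministic vector $w$. The score is then a function of $X_1,\dots,X_{b-m}$. When it is good, its centred versions under $F$ and $G$ have the form required in Lemma 2.

Suppose that the score is good and $L/2<\tau_k-\hat\tau_k\le L$. Maximality gives $\sum_{\hat\tau_k<i\le\tau_k}\hat f(X_i)\le0$, so the corresponding centred sum is below $-L\Delta_k/40$. This sum is a difference of two centred partial sums starting from $s=\max(b-m,\lceil\tau_k-L\rceil)$. One of them exceeds $L\Delta_k/80$ in absolute value.

Apply Lemma 2 with $\ell=L$, $u=1$ and $cL\Delta_k^2/T$ in place of $y$, using the zero function when the score is not good. For $c$ small, the event above has probability at most $Ce^{-cL\Delta_k^2/T}$. This bound is trivial if $cL\Delta_k^2/T<1$. An error to the right is handled in the same way, with $s=\tau_k$ and the law $G$.

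These bounds do not depend on $w$. Lemma 1(b) with $t=b+m$ restores the actual training window at the cost of a factor 3. Summing over the possible pairs and over $L=2^i\delta$ gives
$$\mathbb P\big(\mathcal E\cap\{|\hat\tau_k-\tau_k|>\delta\}\big)\le C\sum_{i\ge1}e^{-c2^i\delta\Delta_k^2/T}.$$
For $\delta=C_4Tx/\Delta_k^2$ with $C_4$ large, this is at most $e^{-x}$. The last assertion follows by a union bound with $x=\log(3K/\alpha)$. ∎

### A.2 Proof of Lemma 1

Lorden's (1970) inequality states that $\mathbb E\,\#\{i\ge0:r_i-r_0\le a\}\le a/\mu+\mathbb E\rho^2/\mu^2$. Assumption 1 gives $\mathbb E\rho^2\le T\mu$. So an interval of length $a$ contains on average at most $(a+T)/\mu$ regeneration times.

(a) We may assume $y\ge1$. For $z\ge1$, Markov's inequality gives $\mathbb P(\rho>Tz)\le2\mu e^{-z}/T$. If $t^+-t>Ty$, then either $r_0-\tau_k>Ty$, or for some $j\ge0$ a regeneration in $[t-(j+1)T,t-jT)$ is followed by a cycle longer than $T(y+j)$. The probability is at most
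$$2e^{-y}+\sum_{j\ge0}\frac{2T}\mu\cdot\frac{2\mu}Te^{-y-j}\le9e^{-y}.$$

(b) Let $W_a=(X_{r_0+a+1},\dots,X_{r_0+a+m})$, and define $Q(B')=\mu^{-1}\mathbb E\sum_{0\le a<\rho}\mathbf 1_{B'}(W_a)$. Condition on the history up to $t^+$. The later cycles are fresh i.i.d. copies.

On $\{t^+\le t+m\}$, the offset $t+m+V-t^+$ lies in $[0,2m)$ and takes each value with probability at most $1/m$. Grouping the offsets by cycle, the conditional probability of $W\in B'$ is at most
$$\frac1m\,\mathbb E\sum_{0\le a<2m}\mathbf 1_{B'}(W_a)\le\frac1m\sum_{i\ge0}\mathbb P(r_i-r_0<2m)\,\mu\,Q(B')\le\frac{2m+T}m\,Q(B')\le3Q(B').$$
Apply this to the sections of $B$. ∎

### A.3 Proof of Lemma 2

**Step I: one cycle.** First let $f$ be deterministic. Since $\sum_{j\le J}2^j/j\le4\cdot2^J/J$,
$$\|f\|_\infty\le\frac2{J\sqrt{v_J}}.$$
Let $S$ be the sum of $f$ over one cycle, so that $\mathbb ES=0$. Put $Z=\rho/T$ and $\lambda=c_0\sqrt v/T$, with $c_0\le1/8$. Then $\lambda|S|\le Z/(4J)$.

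Define $\mathbb E^*\phi(X,Z)=\mu^{-1}\mathbb E\sum_{r_0<t\le r_1}\phi(X_t,Z)$. Under $\mathbb E^*$, the variable $X$ has law $F$ and $\mathbb E^*e^Z\le2$. The measure
$$N(B)=\mathbb E^*\big[\mathbf 1_B(X)\,Ze^{Z/(4J)}\big]$$
has total mass at most $C$. For $j\le J$, split according to whether $Z\le2j$, and use $Ze^{Z/4}\le4e^{Z/2}$. This gives
$$N(A_j)\le2j\sqrt e\,F(A_j)+8e^{-j}\le Cj2^{-j}.$$
Since $j/i\le1+j-i$ for $i\le j$,
$$\int\Big(\sum_ja_j\sqrt{2^j/j}\,\mathbf 1_{A_j}\Big)^2dN\le C\sum_{i\le j}|a_i||a_j|\,2^{-(j-i)/2}\sqrt{j/i}\le C.$$
The centring constant in $f$ is bounded, so $\int f^2dN\le C$. Using $S^2\le\rho\sum f(X_t)^2$, we obtain
$$\mathbb E[S^2e^{\lambda|S|}]\le C_5\mu T,\qquad\mathbb E[\rho^2e^{\lambda|S|}]\le C_5\mu T .$$

Put $\theta=2C_5\lambda^2T$, and take $c_0$ so small that $C_5\theta T\le1/2$. The inequality $e^z\le1+z+\frac12z^2e^{\max(z,0)}$ yields
$$\mathbb E\,e^{\pm\lambda S-\theta\rho}\le1-\theta\mu+C_5\mu T(\lambda^2+\theta^2)\le1. \tag{A.1}$$

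**Step II: complete cycles.** The cycles after $s^+$ are independent of the history up to $s^+$, which determines $f$. By (A.1), the products of $e^{\pm\lambda S-\theta\rho}$ over these cycles are nonnegative supermartingales. By Ville's maximal inequality, with probability at least $1-2e^{-uy}$,
$$\Big|\sum_{s^+<i\le t^+}f(X_i)\Big|\le\frac{\theta(t^+-s^+)+uy}\lambda\qquad\text{for all }t\ge s.$$

**Step III: incomplete cycles.** Let $R=\max_{s\le t\le s+\ell}(t^+-t)$. Apply Lemma 1(a) on a grid of mesh $\lceil T\rceil$, noting that $\ell/T=y/v\ge2$. With probability at least $1-18e^{-uy}$,
$$R\le T\big(uy+\log(\ell/T)+2\big)\le3Tuy\log(e^2/v).$$

On both events, the maximum in the lemma is at most
$$\frac{\theta(\ell+R)+uy}\lambda+2R\|f\|_\infty\le Cu\sqrt{T\ell y}+\frac{CR}{J\sqrt{v_J}}.$$
Here we used $\theta/\lambda\le C\sqrt v\le C/(J\sqrt{v_J})$.

The function $\sqrt v\log(e^2/v)$ increases on $(0,1]$, so it is at most $4J\sqrt{v_J}$ for $v\le v_J$. The last term is therefore at most $CTuy/\sqrt v=Cu\sqrt{T\ell y}$. ∎

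### A.4 Proof of Theorem 1

We may take $J$ maximal subject to $v_J\ge v$, since fans can be padded with empty sets. Then $v_J\le4v$ and $J\le\log_2(\ell/T)\le y$. Write $\nu=\hat F-F$.

**Discretisation.** Attach an independent uniform variable $\xi_t$ to each $X_t$, which preserves Assumption 1. Identify each interval $A_j$ with $A_j\times[0,1]$, and $F$ with $F\otimes\mathrm{Leb}$. The map $U(x,\xi)=F([0,x))+\xi F(\{x\})$ is nondecreasing in the lexicographic order and is uniform under $F$. Call the preimages of dyadic intervals *dyadic sets*, and those of mass $2^{-J}$ *cells*.

Take a fan with common endpoint $z$. Let $A_j^-$ be the union of the cells contained in $A_j$, and $A_j^+$ the union of those meeting it. These differ by at most two cells, so
$$|\nu(A_j)|\le|\nu(A_j^-)|+|\nu(A_j^+)|+2^{1-J}.$$
The last term contributes at most $4\sqrt{v_J}\le8\sqrt v$ to the norm.

**Chaining.** Each $A_j^\pm$ is a run of cells of total mass at most $10\cdot2^{-j}$. In the scale of $U$, it lies within $10\cdot2^{-j}$ of the cell of $(z,0)$. It is a disjoint union of at most ten dyadic sets of each mass $2^{-j-r}$, for $0\le r\le J-j$.

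Hence the vector $(\nu(A_j^\pm))_j$ is a sum, over $r\ge0$, of at most ten vectors $(\nu(B_j))_{j\le J-r}$. Here each $B_j$ is empty, or is a dyadic set of mass $2^{-j-r}$ in that neighbourhood. For a given $r$, all fans together produce at most $2^J(22\cdot2^r)^J$ sequences $(B_j)$.

Apply Lemma 2 to each sequence, with $B_j$ placed at level $j+r$. Let the coefficients range over a $\frac12$-net of the unit sphere, of size at most $5^J$, and take $u=C(1+r)$. Since $y\ge J$, the total failure probability is at most
$$\sum_{r\ge0}(220\cdot2^r)^J\,Ce^{-uy}\le e^{-y}$$
when the constant in $u$ is large. Outside this event, every sequence satisfies
$$\sum_{j\le J-r}\frac{2^{j+r}}{j+r}\nu(B_j)^2\le C(1+r)^2v,\qquad\text{so}\qquad\sum_{j\le J-r}\frac{2^j}j\nu(B_j)^2\le C2^{-r}(1+r)^3v.$$
Taking square roots and summing over $r$ completes the proof. ∎

### A.5 Proof of Corollary 1

If $C_0^2v>v_1$, then (ii) is vacuous and (i) follows from (3.1). Otherwise take $J$ maximal with $v_J\ge C_0^2v$, so that $v_J\le4C_0^2v$. Work on the events of Theorem 1 for both windows.

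Let $H=(F+G)/2$ and $\hat H=(\hat F+\hat G)/2$. Consider a closed interval $B$ with $H(B)\le2^{2-j}$, where $j\le J$. Placing it alone at level $j$ of a fan gives
$$|\hat H(B)-H(B)|\le C_0\sqrt{vj2^{-j}}\le2^{-j}. \tag{A.2}$$

Thus $H(B)\le2^{1-j}$ implies $\hat H(B)\le2^{2-j}$. In the other direction, suppose $H(B)>2^{2-j}$. Choose $i<j$ with $2^{1-i}<H(B)\le2^{2-i}$. Then (A.2) gives $\hat H(B)>2^{-i}\ge2^{1-j}$.

So a fan admissible for either $H$ or $\hat H$ has $H(A_j),\hat H(A_j)\le2^{2-j}$ for $j\le J$. Theorem 1 therefore applies to it. This proves (ii), and gives
$$\big|\,\|\hat F-\hat G\|_{A,J}-\|F-G\|_{A,J}\big|\le2C_0\sqrt v.$$

The fans $(A_1,\emptyset,\dots)$ and $(A_2,\dots,A_J,\emptyset,\dots)$ are admissible for both $H$ and $\hat H$. Consecutive weights differ by a factor of at most 2. Hence
$$\|F-G\|_{A,J}^2\le3\Delta^2,\qquad\|\hat F-\hat G\|_{A,J}^2\le3\hat\Delta^2.$$
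Adding the levels beyond $J$ by (3.1) and taking suprema gives (i). ∎

### A.6 Proof of Theorem 3

**Step I: chains with bursts.** Let $F,G$ be continuous and $H=(F+G)/2$. Put $w=\lceil c_1T\rceil$, where $c_1$ is small and $T\ge1/c_1$. Take a countable partition $(B_i)$ of $[0,1]$ into sets of positive $H$-mass, and integers $w_i$, such that
$$w_i\ge w,\qquad\sum_iH(B_i)\,e^{w_i/(2w)}\le9. \tag{A.3}$$
The range of an atomless vector measure is convex, by Lyapunov's theorem. So each $B_i$ splits into parts $B_{i,1},\dots,B_{i,w_i}$ of equal $F$-mass and equal $G$-mass.

Define a kernel $P_F$ as follows.

- From $B_{i,a}$ with $a<w_i$, draw the next state from $F(\cdot\mid B_{i,a+1})$.
- From the atom $\bigcup_iB_{i,w_i}$, choose a type $i$ with probability $q_i^F=\mu_FF(B_i)/w_i$, where $\mu_F$ normalises. Then draw from $F(\cdot\mid B_{i,1})$.

If $F(B_i)=0$, use the conditional laws of $G$ there. Define $P_G$ symmetrically.

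A cycle of type $i$ has length $w_i$, and its size-biased probability under $P_F$ is $F(B_i)$. The stationary law of $P_F$ is $F$. By Jensen's inequality and (A.3),
$$w\le\mu_F\le\sum_iF(B_i)w_i\le36w,$$
and likewise for $G$.

The chain begins a new cycle at time 1. At a change it continues from its current state with the new kernel, unless we specify a *restart*, which begins a new cycle.

We verify Assumption 1. Between restarts, cycles begin at least $w$ steps apart. So the cycle covering a given time has type $i$ with probability at most
$$(2w_i/w)\max(q_i^F,q_i^G)\le CH(B_i).$$
Both $\mathbb Ee^{(r_0-\tau_k)/T}-1$ and $\mathbb E[\rho e^{\rho/T}]/\mu-1$ are therefore at most $C\sum_iH(B_i)(e^{w_i/T}-1)$. By convexity and (A.3), this is at most $Cw/T\le1$ when $c_1$ is small.

**Step II: proof of (a).** Let $r\ge1$ be maximal with $4^{-r}/(4r)\ge\Delta_*^2$, and put $\varepsilon=4^{-r}$. Then $\varepsilon/r\le32\Delta_*^2$ and $2^r\ge\Delta_*^{-2/3}/4$.

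Let $F$ be uniform. Take $2^r$ disjoint closed intervals $B_i$ of length $\varepsilon$, with $w_i=rw$. Split the remainder into two halves with cycle lengths $w$ and $w+1$, which makes the chains aperiodic. Put
$$G_i=(1-\varepsilon)F+\varepsilon F(\cdot\mid B_i).$$
Condition (A.3) holds for each pair $(F,G_i)$, and the same parts $B_{i,a}$ serve for all of them. Placing $B_i$ at level $2r$ of a fan gives $\Delta(F,G_i)^2\ge\varepsilon/(4r)\ge\Delta_*^2$.

The kernels differ only in their type probabilities. With $p=q_i^F\le36\varepsilon/r$, we have
$$q^{G_i}=(1-\theta)q^F+\theta\,\mathbf 1_{\{i\}},\qquad\theta=\frac p{1-\varepsilon+p}\le2p.$$
Consequently
$$\sum_a\frac{q_a^{G_i}q_a^{G_{i'}}}{q_a^F}=1-\theta^2+\frac{\theta^2}p\mathbf 1_{i=i'}. \tag{A.4}$$

Split $(0,n]$ into $\lfloor n/\beta\rfloor$ slots with lengths in $[\beta,2\beta]$. The null uses $P_F$ throughout. Each alternative uses one $P_{G_i}$ on one slot, and $P_F$ elsewhere.

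By (A.4) and successive conditioning, the product of the likelihood ratios of two distinct alternatives has null expectation at most 1. Each ratio has second moment at most $(1+4p)^{2\beta/w+1}$. The uniform mixture of the alternatives therefore satisfies
$$\chi^2\le\frac{e^{C(1+\beta/T)\Delta_*^2}}{2^r\lfloor n/\beta\rfloor}\le Ce^{C\beta\Delta_*^2/T}\Big(\frac{\beta\Delta_*^2}n\Big)^{1/3}\le\frac14$$
under the hypotheses of (a). Its total variation distance from the null is at most $1/4$. Any test of $K=0$ thus has errors summing to at least $3/4$, which proves (a).

**Step III: an arbitrary pair.** Since $H$ is atomless, there is a measurable $\sigma$, uniform on $(0,1]$ under $H$, with $|g|=g^*(\sigma)$ almost everywhere (Ryff, 1970). Put $\kappa=D^2/T$. Partition $[0,1]$ by the values of
$$\lceil\log(e/\sigma)\rceil\qquad\text{and}\qquad\Big\lfloor\kappa^{-1}\log\frac{1+g}{1-g}\Big\rfloor\in\mathbb Z\cup\{\pm\infty\},$$
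absorbing null parts into another part.

Halve each part under both $F$ and $G$. Give the two halves the cycle lengths $w\lceil\log(e/\sigma)\rceil$ and that number plus one. Both chains are then aperiodic, and the sum in (A.3) is at most $2e^{3/2}<9$.

Since $(\sqrt{1+g}-\sqrt{1-g})^2\le2g^2$,
$$\sum_i\frac{\big(\sqrt{F(B_i)}-\sqrt{G(B_i)}\big)^2}{w_i}\le\frac2w\int\frac{g^2}{\log(e/\sigma)}\,dH=\frac{2D^2}w.$$
Nonzero vectors satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Hence
$$\sum_i\Big(\sqrt{q_i^F}-\sqrt{q_i^G}\Big)^2\le\frac{8\mu_FD^2}w\le CD^2.$$

Within each $B_{i,a}$, the two conditional laws coincide or have density ratio in $[e^{-\kappa},e^\kappa]$. The Hellinger affinity of $P_F(x,\cdot)$ and $P_G(x,\cdot)$ is thus at least $e^{-\kappa/2}$ off the atom, and at least $(1-CD^2)e^{-\kappa/2}$ on it.

Consider two schedules of kernels, without restarts, that differ on $m$ consecutive steps. The affinity of their path laws is the expected product of the one-step affinities, under the chain whose kernels are the normalised geometric means. That chain also visits the atom at most $m/w+1$ times in $m$ steps. For $D\le c$, the affinity is therefore at least $e^{-C(1+m/T)D^2}$.

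Le Cam's inequality $\int\min(dP,dP')\ge\frac12\big(\int\sqrt{dP\,dP'}\big)^2$ now shows that the two path laws have a common component of mass
$$\omega(m)=\tfrac12e^{-C(1+m/T)D^2}.$$

**Step IV: proofs of (b) and (c).** Concatenate $N$ groups, each beginning with a restart. In each group, an independent fair bit selects one of two schedules whose path laws have a common component of mass $\omega$.

Independently across groups, the data come from the common component with probability $\omega$. The bit of such a group remains fair given all the data and all the other bits. So any estimator recovers all the bits with probability at most $(1-\omega/2)^N$, and misses their sum with probability at least $\frac12(1-(1-\omega)^N)$. In both constructions below, leftover time is added to the final segment.

For (b), take $N=\lfloor n/(4\beta)\rfloor$ groups of four blocks of length $\beta$. The two schedules are $(F,F,F,G)$ and $(F,G,F,G)$. The value of $K$ determines the sum of the bits. The hypotheses give $N\omega(\beta)\ge1$, so the error probability is at least $(1-e^{-1})/2>1/4$.

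For (c), take $N=\lceil K/2\rceil$ groups of length $2\beta+2\delta+1$. Each switches from $P_F$ to $P_G$ after either $\beta$ or $\beta+2\delta+1$ steps. If $K$ is even, append a restarted $P_F$ segment of length $\beta$. There are exactly $K$ changes, and the total length is at most $(K+1)(\beta+\delta+1)$.

Locating every change to within $\delta$ recovers all the bits. This has probability at most $\exp(-N\omega(2\delta+1)/2)$, which gives (c). ∎

### A.7 Proof of Proposition 1

If $2^{-j}<H(u)\le2^{1-j}$, placing $[0,u]$ at level $j$ gives $(F(u)-G(u))^2/H(u)\le j\Delta^2$. Hence
$$\int\frac{(F-G)^2}H\,dH\le\Delta^2\sum_jj2^{-j}=2\Delta^2.$$
The same holds with $1-H$ in the denominator. Adding the two bounds gives the first inequality.

Put $\gamma_j=g^*(2^{-j})\sqrt{v_j}$. Since $g^*$ is monotone, $D^2\asymp\sum_j\gamma_j^2$. An admissible fan has $|(F-G)(A_j)|\le2\int_0^{2^{1-j}}g^*$, so
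$$\sqrt{2^j/j}\,\big|(F-G)(A_j)\big|\le2\sum_{i\ge j}2^{-(i-j)/2}\sqrt{1+i-j}\;\gamma_i .$$
Young's convolution inequality gives $\Delta\le CD$.

For the converse, split $[0,1]$ into at most $2M$ intervals on which $g$ has constant sign and $|g|$ is monotone. Let $g_a$ equal $g$ on the $a$th interval and zero elsewhere. Form a fan at the endpoint towards which $|g_a|$ increases. Let $A_j$ extend into the interval with $H$-mass $2^{-j}$, and be empty if this is impossible. Then $|(F-G)(A_j)|\ge2\cdot2^{-j}g_a^*(2^{-j})$, so
$$\sum_jg_a^*(2^{-j})^2v_j\le\Delta^2/4.$$

Choose the least $r$ with $2^r\ge2M$. We have $g^*(2^{-j})\le\max_ag_a^*(2^{-j-r})$ and $v_j\le2^r(1+r)v_{j+r}$. Therefore $\sum_j\gamma_j^2\le M2^r(1+r)\Delta^2/2$, which gives $D\le C(M)\Delta$. ∎
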